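# Diffusion Approximations for Constant Learning Rate Backpropagation along Regular Trajectories of Nonsmooth Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study backpropagation with a constant learning rate $\eta$ on a finite training set, for a network with one hidden layer whose activation may have a kink, as the ReLU does. The batch trajectory can then cross the hyperplanes on which the gradient jumps, slide along them and leave them, and hidden units can die. We assume a growth bound and that this trajectory is *regular*: it has finitely many events, meets hyperplanes transversally, slides only along attracting ones, and degenerates at most to a finite order $n$. We prove that the fluctuations, divided by $\sqrt\eta$, converge to a Gaussian process which solves a linear stochastic differential equation in a subspace of changing dimension and jumps at deterministic times. Away from the jumps, and in $L^2$ over time, the coupling error is $O(\eta^{1/(4n+2)})$. For $n=1$ the exponent $1/6$ cannot be improved in general. Regularity is automatic for smooth activations, so Finnoff's central limit theorem is a special case. It also holds for almost every starting point of a ReLU network with orthogonal augmented inputs.

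## 1 INTRODUCTION

Backpropagation with a small constant learning rate follows the batch gradient flow up to fluctuations of size $\sqrt\eta$. Finnoff [F,93, Theorem(4.1)], using [Ben,Met,Pri,90], showed that the rescaled fluctuations converge weakly to the solution of a linear stochastic differential equation. He assumed a twice differentiable mean gradient and left the rate open. Rates for smooth problems have since been proved, for example in [W,K,N,B,H,25] in dimension one and in [K,W,26] near a strongly convex minimum.

For a ReLU network on a finite training set, the mean gradient is discontinuous. The discontinuities cannot be ignored as a null set, because they can attract the trajectory and hold it. Convergence to a differential inclusion is known in this setting [B,H,S,22]. The nonsmooth central limit theorems closest to ours concern decreasing learning rates near a solution: [D,D,J,24] treats averaged iterates near one fixed active manifold, and [F,B,26] gives a functional limit for convex objectives. We know of no earlier fluctuation theorem for the algorithm along a trajectory that crosses, follows and leaves discontinuities.

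Section 3 defines regular batch trajectories and proves two deterministic stability lemmas. Section 4 proves the Gaussian approximation along these trajectories, with a rate. Section 5 shows that leaving a hyperplane creates, under a nondegeneracy condition, a bias of order $\eta^{2/3}$ in the weights, which makes the rate $\eta^{1/6}$ sharp. Section 6 gives examples. Regularity is a hypothesis, and we do not prove that it is generic for arbitrary inputs.

Several ideas come from earlier work. Sliding solutions and the jump rule for their linearization are classical [Fi,88]. The separation of normal and tangential motion is central to [D,D,J,24]. Discontinuous fluctuation limits occur for queues [M,M,95]. The scales $\eta^{1/3}$ and $\eta^{2/3}$ at the end of a sliding segment appear in the asymptotic analysis of [S,K,15] for equations with additive white noise. Lemma(3.1) adapts the Lyapunov function method for polyhedral Skorokhod problems [D,I,91], [K,V,01]; see also [S,T,G,20]. Coupling through counting processes follows [K,78].

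## 2 NOTATION

For an input $x$ put $\bar x=(x,1)$. The outputs of the network with weights $\theta=(\gamma,\beta)\in\mathbf R^d$ are

$$f^u(\theta,x)=\psi\Big(\sum_{j=1}^q\gamma^u_j\,\phi(\beta_j\cdot\bar x)+\gamma^u_{q+1}\Big).$$

Given examples $(Y_k,X_k)_{k\le T}$, let $U_k(\theta)=|Y_k-f(\theta,X_k)|^2$. Let $g_k=-\nabla U_k$, computed by the chain rule, and $h=\frac1T\sum_kg_k$. We assume throughout:

**(A1)** $\psi$ is $C^3$. The function $\phi$ agrees on $(-\infty,0]$ with a $C^3$ function $\phi_-$ and on $[0,\infty)$ with a $C^3$ function $\phi_+$, both defined on $\mathbf R$. The algorithm uses $\phi'(0)=\phi_-'(0)$.

**(A2)** $\theta\cdot g_k(\theta)\le K(1+|\theta|^2)$ for some $K$ and all $k,\theta$.

Condition (A2) is weaker than the linear growth bound in [F,93]. For ReLU or leaky ReLU units with linear outputs it follows from $\theta\cdot g_k=2(Y_k-f)\cdot(2f-\gamma_{q+1})\le\frac14|2Y_k-\gamma_{q+1}|^2$.

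The algorithm is $\theta_l=\theta_{l-1}+\eta g_{k_l}(\theta_{l-1})$, with $\theta_0$ fixed and the $k_l$ independent and uniform. Let $\theta(t)=\theta^\eta(t)$ be the linear interpolation with $\theta(l\eta)=\theta_l$, and let $\hat\theta(t)=\theta_{\lfloor t/\eta\rfloor}$. We fix a horizon $r$ and take $\eta$ small. By (A2) and induction, all paths stay in a fixed ball up to time $r$. Constants $c,C>0$ do not depend on $\eta$.

A *kink* is a pair $a=(j,k)$, identified with the hyperplane on which $z_a(\theta)=\beta_j\cdot\bar X_k=\nu_a\cdot\theta$ vanishes. If $\phi$ is $C^3$, we declare that there are no kinks. Since $\phi'$ is a locally Lipschitz function plus a multiple of $1_{(0,\infty)}$,

$$h=h^0+\sum_a c_a\,1\{z_a>0\}\,\nu_a$$

with $h^0$ and $c_a$ locally Lipschitz. The mean error has a convex crease along $a$ where $c_a<0$.

Fix a partition of the examples into classes such that vectors $\bar X_k$ from different classes are orthogonal. Usually there is just one class. A *block* consists of the kinks of one hidden unit with the examples of one class. Normals from different blocks are orthogonal.

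If $\phi_-\equiv0$, a block is *dead* at $\theta$ when all its $z_a(\theta)\le0$. Every $g_k(\theta)$ is then orthogonal to its normals, so the algorithm never changes these $z_a$ again. In all other cases the block is *living*.

A *face* $F$ is a nonempty set on which the signs of all $z_a$, in $\{-,0,+\}$, are prescribed. Let $P_F$ be the orthogonal projection onto its span. Let $F^*$ be the open set obtained by prescribing only the nonzero signs of $F$.

In $U_k$, replace $\phi$ by $\phi_+$ at the kinks that are positive on $F$ and by $\phi_-$ at the others. This gives a $C^3$ function $U_k^F$. Put $g_k^F=-P_F\nabla U_k^F$ and $h^F=\frac1T\sum_kg_k^F$. The projection $P_F$ removes the normals of the kinks containing $F$. Hence, on bounded sets,

$$P_Fg_k(\theta)=g_k^F(\theta)+O(|\theta-P_F\theta|),\qquad\theta\in F^*.\tag{2.1}$$

## 3 APPROXIMATION WITH THE ODE

A *batch trajectory* is a Lipschitz path with $\bar\theta(0)=\theta_0$ and

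$$\dot{\bar\theta}=h^0(\bar\theta)+\sum_ac_a(\bar\theta)\lambda_a(t)\nu_a\quad\text{a.e.}\tag{3.1}$$

The multipliers $\lambda_a\in[0,1]$ are measurable, equal to $1$ where $z_a(\bar\theta)>0$ and to $0$ where $z_a(\bar\theta)<0$.

Suppose there are times $0=\tau_0<\dots<\tau_{N+1}=r$ such that $\bar\theta$ stays in one face $F_i$ during each *phase* $(\tau_i,\tau_{i+1})$, with $\bar\theta(0)\in F_0$ and $\bar\theta(r)\in F_N$. During a phase, $\dot{\bar\theta}=h^{F_i}(\bar\theta)$. So at each *event* $\tau_i$, $1\le i\le N$, there are one-sided velocities $v_-$ and $v_+$. An *arrival* at $\tau_i$ is a kink which contains $\bar\theta(\tau_i)$ but not $F_{i-1}$.

For an integer $n\ge1$ put $\mu(t)=\min_{0\le i\le N+1}|t-\tau_i|^n$. We call such a trajectory **regular of order $n$** if the following hold.

**(R1)** If $a$ contains $F_i$ and its block is living on $F_i$, then $c_a(\bar\theta)<0$ on $[\tau_i,\tau_{i+1}]$, and $\min(\lambda_a,1-\lambda_a)\ge c\mu$ during the phase.

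**(R2)** If $a$ does not contain $F_i$, then $|z_a(\bar\theta(t))|\ge c(t-\tau_i)^{n+1}$ in a right neighbourhood of $\tau_i$.

**(R3)** At each event, each block has at most one arrival $b$, and $\nu_b\cdot v_-\ne0$.

**(R4)** Once a block is dead, its multipliers vanish at all later times.

Without kinks, every batch trajectory is regular of order 1. The definition excludes accumulating events, tangential arrivals, double arrivals in one block, and sliding of a living block along a crease that ceases to be convex.

The finite order is often automatic. Suppose $\phi_\pm$ and $\psi$ are analytic, the normals of the kinks containing each $F_i$ are independent, and the sign condition on $c_a$ in (R1) holds. Then $\lambda_a$ and $z_a(\bar\theta)$ are analytic on each closed phase. The two lower bounds therefore hold for some $n$ as soon as the multipliers in (R1) lie in $(0,1)$.

The first lemma shows that convex creases do not amplify perturbations, however long the time interval is.

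**Lemma(3.1)** Let $I$ be a set of kinks and $Q$ the orthogonal projection onto the span of their normals. Suppose that on $[s,t]$

$$y(u)=y(s)+m(u)+\int_s^u\sum_{a\in I}\ell_a\nu_a,\qquad|m|\le\epsilon,$$

with bounded measurable $\ell_a$. Suppose that $\ell_a\,\mathrm{sgn}(\nu_a\cdot y)\le-\omega$ wherever $|\nu_a\cdot y|>\epsilon$, where $\omega\ge0$ is integrable. Then

$$|Qy(t)|\le\Big(|Qy(s)|-c_0\int_s^t\omega\Big)^++C_0\epsilon,$$

where $c_0,C_0>0$ depend only on the normals.

Proof: Put $x=Q(y-m)$, so that $\dot x=\sum\ell_a\nu_a$. After multiplying $\epsilon$ by a constant, the sign condition holds with $x$ in place of $y$. For a subspace $E$ spanned by some of the $\nu_a$, $a\in I$, let $x_E$ be the component of $x$ orthogonal to $E$. Define

$$\Psi(x)=\max_E\big(|x_E|^2+K_{\dim E}\,\epsilon^2\big),\qquad0=K_0<K_1<\dots<K_d.$$

Let $E$ be a maximizer, of dimension $i$, and let $\nu_a\notin E$. Comparison with $\{0\}$ and with $E+\mathbf R\nu_a$ gives

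$$|x-x_E|\le\sqrt{K_i}\,\epsilon,\qquad|\nu_a\cdot x_E|\ge\mathrm{dist}(\nu_a,E)\sqrt{K_{i+1}-K_i}\,\epsilon.$$

Choose the $K_i$ successively so that the last expression always exceeds $(|\nu_a|\sqrt{K_i}+1)\epsilon$. Then $|\nu_a\cdot x|>\epsilon$, and $\nu_a\cdot x$ has the sign of $\nu_a\cdot x_E$. For $\nu_a\in E$ we have $\nu_a\cdot x_E=0$. Since $x_E$ lies in the span of the normals, almost everywhere

$$\tfrac12\tfrac{d}{du}\Psi(x)=x_E\cdot\dot x\le-\omega\sum_a|\nu_a\cdot x_E|\le-c\,\omega|x_E|.$$

Thus $\Psi$ does not increase. While $\Psi>2K_d\epsilon^2$ we have $|x_E|^2\ge\Psi/2$, so $\sqrt\Psi$ decreases at rate at least $c_0\omega$. Finally, $|x|\le\sqrt\Psi\le|x|+\sqrt{K_d}\,\epsilon$. ●

Now fix an event $\tau$ and a block $B$ that is living before $\tau$. Let $I_B$ be the set of its kinks through $\bar\theta(\tau)$, let $V_B$ be the span of their normals, and let $Q_B$ project orthogonally onto $V_B$. Projecting (3.1) and freezing the coefficients at $\bar\theta(\tau)$ gives an equation in $V_B$,

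$$\dot y=u_0+\sum_{a\in I_B}c_a\lambda_a\nu_a,\tag{3.2}$$

with constant $u_0$ and $c_a$.

An *$\epsilon$-solution* on $[s_0,s_1]$ is a continuous path in $V_B$ that satisfies the integrated form of (3.2) up to an error of at most $\epsilon$. Its multipliers lie in $[0,1]$, and $\lambda_a=1\{\nu_a\cdot y>0\}$ wherever $|\nu_a\cdot y|>\epsilon$.

Put $u_\pm=Q_Bv_\pm$, and let $\zeta(s)=su_-$ for $s\le0$ and $\zeta(s)=su_+$ for $s\ge0$. Taking limit points $\lambda_a^\pm$ of the multipliers in (3.1) shows that $\zeta$ is an exact solution.

**Lemma(3.2)** Let $\bar\theta$ be regular.

i) If $y$ is an $\epsilon$-solution on $[s_0,s_1]$ with $s_0\le0$ and $|y(s_0)-\zeta(s_0)|\le\epsilon$, then $|y-\zeta|\le C\epsilon$ on $[s_0,s_1]$. The constant does not depend on the interval.

ii) Every $a\in I_B$ with $\nu_a\cdot v_+=0$ has $c_a<0$.

Proof: If all $c_a<0$, apply Lemma(3.1) with $\omega=0$ to $y-\zeta$. Here $\ell_a$ is $c_a$ times the difference of the multipliers, and the sign condition holds because the step function is monotone.

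By (R1) and (R3), the only other case is an arrival $b$ with $c_b\ge0$, all other $c_a$ being negative. We may assume $\nu_b\cdot u_->0$, replacing $(\nu_b,\lambda_b,u_0)$ by $(-\nu_b,1-\lambda_b,u_0+c_b\nu_b)$ if necessary. Then

$$u_-=u_0+\sum_{a\ne b}c_a\lambda_a^-\nu_a,\qquad\nu_a\cdot u_-=0\quad(a\ne b).$$

We first show that $\zeta$ is the only exact solution leaving the origin. Let $y$ be one. Then $\dot y\cdot u_-=|u_-|^2+c_b\lambda_b\,\nu_b\cdot u_-\ge|u_-|^2$. Hence $|\dot y|\ge|u_-|$, and $y(s)\ne0$ for $s>0$.

Put $\Gamma(y)=u_0\cdot y+\sum c_a(\nu_a\cdot y)^+$. Since $\nu_a\cdot\dot y=0$ almost everywhere on $\{\nu_a\cdot y=0\}$,

$$\Gamma(y(s))=\int_0^s|\dot y|^2\ge|u_-|\,|y(s)|.$$

Suppose $\nu_b\cdot y(s)\le0$ for some $s>0$. From $z^+\ge\lambda_a^-z$ we get $\Gamma(y(s))\le u_-\cdot y(s)$. Then $y(s)$ is a positive multiple of $u_-$, which contradicts $\nu_b\cdot u_->0$.

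So $\nu_b\cdot y>0$ and $\lambda_b=1$ for all $s>0$. The remaining terms are monotone, so the distance between two such solutions does not increase. This proves uniqueness. It also gives $\nu_b\cdot u_+>0$, and hence ii).

For i) we use three facts.

- By Lemma(3.1), $|y-\zeta|$ grows by at most $C_1\epsilon$ over any interval on which $y$ and $\zeta$ have the same $\lambda_b$.
- Since $\nu_b\cdot u_\pm>0$, there is $\alpha>0$ such that they have the same $\lambda_b$ wherever $|y(s)-\zeta(s)|+\epsilon\le\alpha|s|$.
- There is $\delta>0$ such that every $\delta$-solution on $[0,1]$ with $|y(0)|\le\delta$ has $|y(1)-u_+|\le\alpha/2$. Otherwise the Arzelà–Ascoli theorem and weak compactness of the multipliers would produce a second exact solution from the origin.

The first two facts and continuity give $|y-\zeta|\le(C_1+1)\epsilon$ up to time $-(C_1+3)\epsilon/\alpha$. The right side of (3.2) is bounded, so the distance is at most $C_2\epsilon$ up to time $0$.

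Equation (3.2) is invariant under a common scaling of space and time. For a large constant $L$, the third fact therefore gives $|y-\zeta|\le\alpha L\epsilon/2$ at time $L\epsilon$. On $[0,L\epsilon]$ the distance is $O(\epsilon)$, again by boundedness. If also $\alpha L/2\ge C_1+2$, the first two facts keep it below $(\alpha L/2+C_1)\epsilon$ afterwards. ●

## 4 GAUSSIAN APPROXIMATIONS

Let $\bar\theta$ be regular of order $n$, and put $\Theta^\eta=(\theta^\eta-\bar\theta)/\sqrt\eta$. During a phase with face $F$ define

$$A(t)=\frac{\partial h^F}{\partial\theta}(\bar\theta(t)),\qquad R(t)=\frac1T\sum_k\big[(g_k^F-h^F)(g_k^F-h^F)^{\mathsf T}\big](\bar\theta(t)).$$

The limit $\tilde\theta$ is the right-continuous process that starts at $0$ and solves, during each phase,

$$d\tilde\theta=A(t)\tilde\theta\,dt+R^{1/2}(t)\,dW,\tag{4.1}$$

where $W$ is a standard Brownian motion. At an event it jumps to $\tilde\theta(\tau)=J\tilde\theta(\tau-)$, where

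$$J\xi=\xi+\sum_B\delta_B(\xi)\,Q_B(v_+-v_-).\tag{4.2}$$

The sum is over the blocks living before $\tau$. Here $\delta_B(\xi)=\nu_b\cdot\xi/\nu_b\cdot v_-$ if $B$ has an arrival $b$, and $\delta_B=0$ otherwise. The map $J$ is linear, so $\tilde\theta$ is a centred Gaussian process.

If $\xi$ lies in the span of the old face, inner products with the normals in $I_B$ show that

$$Q_B\xi=\delta_B(\xi)u_-,\qquad Q_BJ\xi=\delta_B(\xi)u_+.\tag{4.3}$$

Hence $J\xi$ lies in the span of the new face, and $\tilde\theta(t)\in\mathrm{span}\,F_i$ throughout phase $i$.

Put $e=\theta-\bar\theta$ and $\tilde e=\sqrt\eta\,\tilde\theta$. The two noise processes are

$$M(t)=\theta(t)-\theta_0-\int_0^th(\hat\theta),\qquad\tilde M(t)=\sqrt\eta\int_0^tR^{1/2}dW.$$

The first interpolates a martingale with increments $O(\eta)$. For a parameter $1\le x\le\log(1/\eta)$ we use the scales

$$\epsilon=x\,\eta^{(n+1)/(2n+1)},\qquad\Lambda=\sqrt\eta\,\log^2(1/\eta),\qquad w=\eta^{1/3}.$$

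Note that $w^2\le\epsilon\ll\Lambda\ll w$. Constants will not depend on $x$.

**Lemma(4.1)** There is a coupling of $\theta^\eta$ and $\tilde\theta$ such that, for each fixed $\rho>0$ and each such $x$, the following hold with probability at least $1-C\exp(-cx^{3/2})$.

i) $\sup_{t\le r}|\tilde\theta(t)|\le\log(1/\eta)$.

ii) Both $|M(t)-M(s)|$ and $|\tilde M(t)-\tilde M(s)|$ are at most $\epsilon+\rho\int_s^t\mu$, for all $s\le t\le r$.

iii) If $[s,t]$ lies in a closed phase with face $F$, if $\hat\theta\in F^*$ on $[s,t]$, and if $|e|\le\Lambda$ on $[0,t]$, then

$$|P_F(M(t)-M(s))-(\tilde M(t)-\tilde M(s))|\le\epsilon.$$

Proof: We use the multidimensional Komlós–Major–Tusnády theorem [Z,98]. The partial sums $S_l$, $l\le L$, of bounded centred i.i.d. vectors can be coupled with a Gaussian random walk $G_l$ of the same covariance so that

$$\mathbf P\big(\max_{l\le L}|S_l-G_l|>C\log L+y\big)\le C\exp(-cy),\qquad y>0.$$

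A singular covariance is handled by restricting to its range.

Apply this to the vectors $(1\{k_l=k\}-1/T)_{k\le T}$ and interpolate by Brownian bridges. This gives a Brownian motion $(W_k)_{k\le T}$, with the covariance of these vectors, such that

$$\sup_{t\le r}\big|\eta S_{\lfloor t/\eta\rfloor}-\sqrt\eta\,(W_k(t))_k\big|\le\eta^{3/4}\tag{4.4}$$

outside an event of probability $C\exp(-\eta^{-c})$. On each phase set $d\tilde M=\sqrt\eta\sum_kg_k^F(\bar\theta)\,dW_k$. This has the required law and determines $\tilde\theta$.

Part i) is a Gaussian tail bound.

For ii), cut $[0,r]$ into intervals on which $\int\mu=\epsilon/(2\rho)$, the last possibly shorter. It suffices that each process oscillates by at most $\epsilon/2$ on each interval. The $l$-th interval counted from the nearest $\tau_i$ has length at most $C\epsilon^{1/(n+1)}l^{-n/(n+1)}$. The maximal Azuma inequality, or its Gaussian analogue, bounds the probability of failure there by

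$$C\exp\big(-c\,\epsilon^{(2n+1)/(n+1)}\,l^{n/(n+1)}/\eta\big)\le C\exp(-cx^{3/2}\sqrt l).$$

Now sum over $l$.

For iii), consider the martingale differences

$$\eta\big[P_F(g_{k_{l+1}}-h)(\theta_l)-(g^F_{k_{l+1}}-h^F)(\bar\theta(l\eta))\big]\,1\{\theta_l\in F^*,\ |e(l\eta)|\le\Lambda\}.$$

By (2.1) they are $O(\eta\Lambda)$. Their partial sums are therefore at most $\eta^{3/4}$ outside an event of probability $C\exp(-\eta^{-c})$. The functions $g_k^F(\bar\theta(\cdot))$ are $C^1$ on the closed phase. By (4.4) and summation by parts, sums of $\eta(g^F_{k_{l+1}}-h^F)(\bar\theta(l\eta))$ differ from the increments of $\tilde M$ by $O(\eta^{3/4})$. This is $o(\epsilon)$. ●

The main result is the following.

**Theorem(4.2)** Assume (A1) and (A2), and let $\bar\theta$ be regular of order $n$ on $[0,r]$. Let $D_\eta$ be the set of times in $[0,r]$ at distance at least $\eta^{1/3}$ from every event with an arrival. Under the coupling above, for every $1\le p<\infty$ and all small $\eta$:

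i) $\big\|\sup_{t\in D_\eta}|\Theta^\eta(t)-\tilde\theta(t)|\big\|_{L^p}\le C_p\,\eta^{1/(4n+2)}$.

ii) $\big\|(\int_0^r|\Theta^\eta-\tilde\theta|^2dt)^{1/2}\big\|_{L^p}\le C_p\,\eta^{1/(4n+2)}$.

iii) $\big\|\sup_{t\le r}|\theta^\eta(t)-\bar\theta(t)|\big\|_{L^p}\le C_p\sqrt\eta$.

Without kinks $D_\eta=[0,r]$, so i) and iii) contain Theorems (4.1) and (3.2) of [F,93]. When $\tilde\theta$ jumps, some times must be left out of i), because $\Theta^\eta$ is continuous.

Proof: We work on the event of Lemma(4.1). The constant $\rho$ will depend only on the normals and on the constants in (R1) and (R2). All estimates are made up to the first time at which $|e|=\Lambda$. Step 4 shows that this time is not reached.

Subtracting (3.1) from the equation for $\theta$ gives

$$e(t)=m(t)+\int_0^t\sum_a\ell_a\nu_a,\qquad\ell_a=c_a(\bar\theta)\big(1\{z_a(\hat\theta)>0\}-\lambda_a\big),\tag{4.5}$$

where $m-M$ has derivative $O(\Lambda)$. We have $\int_s^t\mu\ge c(t-s)^{n+1}$ and $\Lambda^{(n+1)/n}=o(\epsilon)$. Young's inequality therefore yields

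$$|m(t)-m(s)|\le2\epsilon+2\rho\int_s^t\mu.\tag{4.6}$$

The increments of $\tilde e$ within a phase obey the same bound.

The terms $\ell_a$ have three properties.

- If $c_a(\bar\theta)<0$ and $|\nu_a\cdot e|>C\eta$, then $\ell_a\,\mathrm{sgn}(\nu_a\cdot e)\le0$. For a kink as in (R1), this quantity is at most $-c\mu$.
- If $|\nu_a\cdot e|+C\eta<|z_a(\bar\theta)|$, then $z_a(\hat\theta)$ and $z_a(\bar\theta)$ have the same sign, and $\ell_a=0$.
- If the block of $a$ is dead for both $\hat\theta$ and $\bar\theta$, then $\ell_a=0$.

Put $s_0=0$ and $s_i=\tau_i+w$ for $i\ge1$. Put $t_i=\tau_{i+1}-w$ for $i<N$ and $t_N=r$. We prove by induction on $i$:

(a) $e(s_i)=\tilde e(s_i)+O(\epsilon)$.

(b) $\nu_a\cdot e(s_i)=O(\epsilon)$ for every kink through $\bar\theta(\tau_i)$ with $\nu_a\cdot v_+=0$.

(c) Every block dead at $\bar\theta(\tau_i)$ is dead at $\hat\theta(s_i)$.

These statements are trivial for $i=0$. Assume them for $i$.

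*Step 1: leaving kinks.* Let $i\ge1$. Let $I_0$ consist of the kinks in (b) whose blocks are living, and let $Q_0$ project onto the span of their normals. Take a small constant $\delta_0$. On $[s_i,\tau_i+\delta_0]$ the kinks in $I_0$ have $c_a<0$, by Lemma(3.2)ii). Every other kink lies in a dead block or has $|z_a(\bar\theta)|\ge cw\gg\Lambda$, so its $\ell_a$ vanishes. Lemma(3.1) with $\omega=0$, together with (b) and (4.6), gives on this interval

$$|Q_0e(t)|\le C\epsilon+2C_0\rho\,(t-\tau_i)^{n+1}.$$

Compare this with (R2). Choose $\rho$ small, then a constant $L\ge1$ large, and put $s_i'=\tau_i+L\epsilon^{1/(n+1)}\ge s_i$. On $[s_i',\tau_i+\delta_0]$, every kink not containing $F_i$ then has the same sign at $\hat\theta$ as at $\bar\theta$. The same holds on $[\tau_i+\delta_0,t_i]$, where $|z_a(\bar\theta)|\ge cw$ by (R3). Thus

$$\hat\theta\in F_i^*\quad\text{on }[s_i',t_i].\tag{4.7}$$

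On $[s_i,s_i']$ we have $Q_0e=O(\epsilon)$. The remaining component of $e$ changes only through $m$, hence by $O(\epsilon)$. Also $\tilde e$ changes by $O(\epsilon)$. So $e=\tilde e+O(\epsilon)$ there.

For $i=0$ we have $\theta_0\in F_0$, and (4.7) holds with $s_0'=0$.

*Step 2: the rest of the phase.* Write $F=F_i$. Let $Q$ project onto the span of the normals of those kinks of living blocks that contain $F$. By (4.7), only these kinks contribute to (4.5) on $[s_i',t_i]$. By Step 1, $Qe(s_i')=O(\epsilon)$.

Cut $[s_i',t_i]$ into intervals with $\int\mu=\epsilon/\rho$, the last possibly shorter. On each, $m$ oscillates by at most $4\epsilon$. For a complete interval $[s,t]$, Lemma(3.1) with $\omega=c\mu$ gives

$$|Qe(t)|\le\big(|Qe(s)|-c_0c\,\epsilon/\rho\big)^++4C_0\epsilon.$$

For $\rho\le c_0c/(4C_0)$, the values at the cut points never exceed $\max(|Qe(s_i')|,4C_0\epsilon)$. The lemma also bounds the growth between them. In dead blocks the $z_a$ are constant and (b) applies. Hence $e-P_Fe=O(\epsilon)$ on $[s_i',t_i]$.

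By (2.1) and Taylor's formula, $P_Fh(\hat\theta)=h^F(\bar\theta)+Ae+O(\epsilon+\Lambda^2)$. With Lemma(4.1)iii) we obtain

$$e(t)=e(s_i')+\int_{s_i'}^tAe+\tilde M(t)-\tilde M(s_i')+O(\epsilon).$$

The process $\tilde e$ satisfies the corresponding equation without error. Gronwall's lemma gives $e=\tilde e+O(\epsilon)$ on $[s_i',t_i]$.

*Step 3: the next event.* Let $i<N$, $\tau=\tau_{i+1}$ and $\xi=\tilde e(\tau-)$. Then $e(\tau-w)=\xi+O(\epsilon)$. Fix a block $B$ living before $\tau$, and put $\delta=\delta_B(\xi)$. Note that $|\delta|\le C\Lambda=o(w)$.

On $[\tau-w,\tau+w]$ the path $\theta$ stays within $Cw$ of $\bar\theta(\tau)$. So kinks not through $\bar\theta(\tau)$ keep their signs, and freezing the coefficients costs $O(w^2)=O(\epsilon)$. Also $M$ oscillates by $O(\epsilon)$. Thus $y(s)=Q_B\theta(\tau-\delta+s)$ is a $C\epsilon$-solution of (3.2).

Since $Q_B\bar\theta(\tau)=0$, we have $Q_B\bar\theta(t)=\zeta(t-\tau)+O(w^2)$. By (4.3), the initial value of $y$ is

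$$y(\delta-w)=-wu_-+\delta u_-+O(\epsilon)=\zeta(\delta-w)+O(\epsilon).$$

Lemma(3.2)i) now gives

$$Q_Be(t)=\zeta(t-\tau+\delta)-\zeta(t-\tau)+O(\epsilon),\qquad|t-\tau|\le w.\tag{4.8}$$

At $t=\tau+w$ the right side is $\delta u_++O(\epsilon)$. The component of $e$ orthogonal to all the $V_B$ changes only through $m$, hence by $O(\epsilon)$. Therefore

$$e(\tau+w)=J\xi+O(\epsilon)=\tilde e(\tau+w)+O(\epsilon).$$

This is (a) for $i+1$. Statement (b) follows from (4.8), and for blocks already dead from the constancy of their $z_a$. Formula (4.8) also shows that $|e|\le C|\xi|+C\epsilon$ throughout the window. If there is no arrival at $\tau$, then every $\delta_B$ vanishes and $e=\tilde e+O(\epsilon)$ throughout the window.

For (c), suppose that $B$ dies at $\tau$. Then $u_0=u_+=0$, and $c_a<0$ on $I_B$ by Lemma(3.2)ii). By (4.8), $Q_B\theta=O(\epsilon)$ on $[\tau+w/2,\tau+w]$.

Let $\mathbf b$ be the coordinate vector of the bias of this hidden unit, so that $\mathbf b\cdot\nu_a=1$ on $I_B$. While $B$ is living at $\hat\theta$, some $a\in I_B$ has $z_a(\hat\theta)>0$, and so

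$$\mathbf b\cdot Q_Bh(\hat\theta)=\sum_{a\in I_B}c_a1\{z_a(\hat\theta)>0\}+O(w)\le-c.$$

If this lasted throughout $[\tau+w/2,\tau+w]$, then $\mathbf b\cdot Q_B\theta$ would decrease by at least $cw/2-C\epsilon\gg\epsilon$. This is a contradiction, and the induction is complete.

*Step 4: conclusion.* We have shown that $|e|\le C\sup|\tilde e|+C\epsilon$ up to the stopping time. By Lemma(4.1)i) this is less than $\Lambda$, so the estimates hold on all of $[0,r]$. Thus, with probability at least $1-C\exp(-cx^{3/2})$,

$$\sup_{D_\eta}|\Theta^\eta-\tilde\theta|\le Cx\,\eta^{1/(4n+2)},\qquad\sup_{[0,r]}|\Theta^\eta|\le C\sup_{[0,r]}|\tilde\theta|+1.$$

At $x=\log(1/\eta)$ the exceptional probability is smaller than every power of $\eta$. Moreover $|\Theta^\eta|\le C\eta^{-1/2}$ always, and $\sup|\tilde\theta|$ has all moments. Integrating the tails proves i) and iii). The complement of $D_\eta$ has length $O(\eta^{1/3})$, so it contributes $O(\eta^{1/6})$ to ii). ●

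## 5 LOCAL MINIMA AND THE EXACT RATE

Along a regular trajectory of order 1, at every fixed time without an arrival, we have in each $L^p$

$$\theta^\eta(t)=\bar\theta(t)+\eta^{1/2}\tilde\theta(t)+O(\eta^{2/3}).$$

Finnoff attributed the escape from shallow minima to the middle term. Kinks alter this term in two ways.

- At an arrival $b$, the component $\nu_b\cdot\tilde\theta$ is multiplied by $\nu_b\cdot v_+/\nu_b\cdot v_-$. It is erased if the trajectory stays on the kink.
- Suppose $\theta_0$ is a rest point of (3.1) without dead blocks, and all kinks through it have $c_a<0$ and $0<\lambda_a<1$. The constant trajectory is then regular, and $\tilde\theta$ is confined to the span of its face. On bounded time intervals there is no motion of order $\sqrt\eta$ across these kinks.

The next theorem shows that the remainder $O(\eta^{2/3})$ is attained when a unit leaves a kink.

**Theorem(5.1)** Assume (A1) and (A2), and let $\bar\theta$ be regular of order 1. Suppose that at an event $\tau$ there is no arrival and the trajectory leaves exactly one kink $a$. Suppose that $a$ is the only kink of its block through $\bar\theta(\tau)$, and that $\sigma^2=\nu_a^{\mathsf T}R(\tau+)\nu_a>0$. Then for every $t>\tau$ sufficiently close to $\tau$,

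$$\liminf_{\eta\to0}\eta^{-1/6}\,|\mathbf E\Theta^\eta(t)|>0.$$

In particular, $\mathbf E|\Theta^\eta(t)-\tilde\theta(t)|\ge c\eta^{1/6}$ for small $\eta$ under every coupling.

Proof: Let $F$ be the new face. Choose $\nu=\pm\nu_a$ so that $\nu\cdot\theta>0$ on $F$, and put $z(s)=\nu\cdot\theta(s)$ and $\bar z(s)=\nu\cdot\bar\theta(s)$. Let $\chi(\theta)$ indicate that $1\{z_a(\theta)>0\}$ differs from its value on $F$. Near $\bar\theta(\tau)$,

$$\nu\cdot h=H+|c_a||\nu|^2\chi,\qquad H(\theta)=\nu\cdot h^F(\theta)+O\big(|\theta-P_F\theta|+(\nu\cdot\theta)^-\big),$$

with $H$ Lipschitz.

There is no arrival, so $u_-=0$ and the zero path solves (3.2). Lemma(3.2)i) then gives $u_+=0$. Hence $H(\bar\theta(\tau))=0$ and $\bar z(s)\le C(s-\tau)^2$.

We work on a small fixed interval $[\tau-\delta_0,\tau+\delta_0]$. We neglect events whose probability is smaller than every power of $\eta$. They do not affect the expectations below, since all terms are bounded. In particular, we may assume $|e|\le\Lambda$.

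Whenever $\nu\cdot\hat\theta<0$, the drift of $z$ is at least some $c_1>0$. By Azuma's inequality and a union bound, we may assume $|\nu\cdot(M(s)-M(u))|\le\eta^{3/4}+\frac{c_1}2(s-u)$ for all $u\le s$. Go back from $s$ to the last time at which $\nu\cdot\hat\theta\ge0$, or to $\tau-\delta_0$ if there is none. This gives

$$z(s)\ge-C\eta^{3/4},\qquad\tau\le s\le\tau+\delta_0.\tag{5.1}$$

Put $Z(s)=\nu\cdot(M(s)-M(\tau))$ and $G(s)=z(\tau)+\int_\tau^s|c_a(\hat\theta)||\nu|^2\chi(\hat\theta)$. Then $G$ is nondecreasing, and

$$\nu\cdot e(s)=G(s)+Z(s)+\int_\tau^s\big(H(\hat\theta)-H(\bar\theta)\big).\tag{5.2}$$

Theorem(4.2) gives $\mathbf E|e|^2=O(\eta)$ and $|\mathbf Ee|+\mathbf E|e-P_Fe|=O(\eta^{2/3})$ on $[\tau,\tau+\delta_0]$. By (5.1) and Taylor's formula for $h^F$, the integrand in (5.2) has mean $O(\eta^{2/3})$. With $s_1=\tau+\eta^{1/3}$ we conclude

$$\nu\cdot\mathbf Ee(t)\ge\mathbf EG(s_1)-C(t-\tau)\eta^{2/3}-o(\eta^{2/3}).\tag{5.3}$$

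At $s=s_1$ the integral in (5.2) is $O(\eta^{5/6})$ in $L^1$. Use (5.1) at $s_1$, and also $G(s_1)\ge z(\tau)\ge-C\eta^{3/4}$. Together these give

$$\mathbf EG(s_1)\ge\mathbf E\big(-Z(s_1)-C\eta^{2/3}\big)^+-o(\eta^{2/3}).$$

Equation (5.2) also gives $\mathbf E\int_\tau^{s_1}\chi(\hat\theta)=O(\sqrt\eta)=o(s_1-\tau)$. So the conditional variances of the increments of $\eta^{-2/3}Z(s_1)$ have a sum that tends to $\sigma^2$ in probability. The increments are $O(\eta^{1/3})$. By the martingale central limit theorem, $\eta^{-2/3}Z(s_1)$ converges in law to $\mathcal N(0,\sigma^2)$.

Hence $\liminf\eta^{-2/3}\mathbf EG(s_1)>0$. For $t-\tau$ small, (5.3) proves the first claim. The second follows from $\mathbf E\tilde\theta=0$. ●

## 6 EXAMPLES

We first give a network to which Theorem(5.1) applies. Take one ReLU unit with output weight $\gamma_1$, output bias $\gamma_2$ and linear output. Take two examples, $(Y_1,X_1)=(-3,1)$ and $(Y_2,X_2)=(9/4,2)$. Write $r_k=Y_k-f(\theta,X_k)$ and $z_k=\beta\cdot\bar X_k$. Where $z_2>0$, equation (3.1) reads

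$$\dot z_1=\gamma_1(2\lambda r_1+3r_2),\qquad\dot z_2=\gamma_1(3\lambda r_1+5r_2),$$

$$\dot\gamma_1=r_1z_1^++r_2z_2,\qquad\dot\gamma_2=r_1+r_2.$$

At the point $(z_1,z_2,\gamma_1,\gamma_2)=(0,\frac12,\frac12,0)$ we have $(r_1,r_2)=(-3,2)$, and the first kink has $c_a=-\frac32$. With $\lambda=1$ we get $\dot z_1=0$, $\dot r_1=1$ and $\dot r_2=\frac14$. So $2r_1+3r_2$ increases through zero with speed $11/4$.

From this point, run the equation backwards for a short time with $z_1=0$ and $\lambda=-3r_2/(2r_1)$, and forwards with $\lambda=1$. Before the passage, $1-\lambda$ is positive and vanishes linearly. After it, $z_1$ grows quadratically. The resulting trajectory is regular of order 1, and $\sigma^2=36$. Its coupling error is therefore of exact order $\eta^{1/6}$.

Our second example is the model of orthogonal inputs, whose gradient flow is studied in [B,P,F,22]. Here regularity can be proved.

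**Theorem(6.1)** Assume (A1) and (A2). Let $\phi$ be the ReLU, and let the $\bar X_k$ be mutually orthogonal. For any width, any targets and Lebesgue almost every $\theta_0$, there is a batch trajectory on $[0,\infty)$ with finitely many events. It is regular of order 1 on $[0,r]$ whenever $r$ is not an event, so Theorem(4.2) applies.

Proof: Take each kink as a block. It is dead as soon as $z_a\le0$, and $h=h^F$ on every face $F$. Follow $h^F$ until a positive $z_a$ vanishes, and continue in the face reached. By (A2) this defines a trajectory for all time, with at most $qT$ events. Conditions (R1), (R2) and (R4) hold trivially, and (R3) asks only that arrivals be transversal.

Let $Z_F$ be the set of starting points in $F$ that lead to a tangential arrival. We show by induction on $\dim F$ that $Z_F$ is null in $\mathrm{span}\,F$. It is empty if no $z_a$ is positive on $F$.

For $z_a$ positive on $F$, put $E_a=\mathrm{span}\,F\cap\{z_a=0\}$. Let $\Xi_a(t,y)$ be the point reached from $y\in E_a$ by following $h^F$ backwards for time $t$. Where defined, this is a $C^1$ map between spaces of equal dimension. It is critical exactly where $\nu_a\cdot h^F(y)=0$.

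Every point of $Z_F$ has the form $\Xi_a(t,y)$, where either $(t,y)$ is critical or $y\in Z_{F'}$ for a face $F'\subset E_a$. Points of the first kind form a null set by Sard's theorem. The sets $Z_{F'}$ are null in $E_a$, by induction or because $F'$ has lower dimension. Since $\Xi_a$ maps null sets to null sets, points of the second kind form a null set too. ●
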